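# Multiscale Estimation in Poisson Inverse Problems: Polynomial Time for Every Operator and a Barrier for Convex Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the estimation of an $M$-pixel intensity $\lambda$ from $N$ Poisson counts with mean $P\lambda$. The matrix $P$ of transition probabilities is known, as is a bound $T$ on the total intensity. Error is measured by the squared Hellinger distance between $P\hat\lambda$ and $P\lambda$. We construct a multiscale estimator, computable in a number of real arithmetic operations polynomial in $M$, $N$ and $T$, that satisfies an oracle inequality for every $P$ and every such $\lambda$. For planar images its risk is at most a power of $\log(MT)$ times $1+V$, where $V$ is the total variation of $\sqrt\lambda$. No conditioning assumption on $P$ or lower bound on $\lambda$ is needed. If $P$ has a bounded number of nonzero entries in each row and column, and $8\le V\le M$, this rate is minimax up to logarithms. For the same operators we prove a barrier. Likelihood maximization with any fixed convex penalty, however its weight is chosen, has worst-case risk at least of order $\min(M,V\sqrt A)$. Here $A$ bounds the pixel intensities, $A$ and $M$ are sufficiently large, and $V\ge 8\sqrt A$.

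**Index Terms:** Poisson inverse problems, multiscale analysis, greedy algorithms, convex regularization, Hellinger risk

## I. Introduction

In photon-limited imaging one records Poisson counts whose means are known linear combinations of the pixels of an unknown intensity. Emission tomography, gamma-ray astronomy and compressive imaging all lead to data of this kind.

Nowak and Kolaczyk [1] proposed to regularize such problems with a prior on the way intensity divides along a binary tree. They showed that the EM algorithm [2] then has closed-form steps. Their paper also exposes a conflict. Its convergence analysis requires a concave log-prior, whereas the $1/f$ and beta mixture priors that it suggests for natural images and edges are not log-concave in general.

The conflict runs through later work. Nonconvex multiscale penalties are nearly minimax for direct data [3, 4], and their analysis extends to indirect data [5]. That analysis concerns a global optimum, however, and no efficient way to find it is known for a general operator. Convex programs can be solved, but their near-optimal risk bounds rest on conditions on the operator [6, 7]. Two questions follow. Would a better convex penalty remove the conflict? If not, can the multiscale rates be reached efficiently through an arbitrary operator?

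We answer both for the Hellinger loss between the fitted and true detector means. The answer to the first is no. For every sufficiently large problem with a sparse operator, the identity included, each convex penalty loses a power of the peak intensity on a class of images with bright sources and a faint background (Theorem 2). The answer to the second is yes, for planar images whose square root has bounded variation and for piecewise Hölder images of exponent at most one in two or more dimensions. Given a bound on the total intensity, one polynomial-time estimator attains the direct-data rates for these classes, up to logarithms, through every operator (Theorem 1). To our knowledge, no efficient estimator was known to do so.

The main device is a clipped version of the E-step, applied to a parent and its two children in the tree. The resulting statistics telescope along the tree even after clipping. Consequently, whenever the current fit is poor, a single split of the tree improves it substantially.

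Section II states the problem and reviews earlier methods. Section III defines the multiscale variation that governs the risk. The estimator is given in Section IV and analyzed in Section V. Section VI contains the lower bounds, Section VII two applications, and Section VIII closing remarks. Proofs are in the appendices.

## II. Problem Formulation

We observe independent counts

$$y_n\sim\mathcal P(\mu_n),\qquad \mu=P\lambda,\qquad n=1,\dots,N. \tag{1}$$

The known matrix $P=\{p_{n,m}\}$ is nonnegative, and each column sums to one. Zero rows are discarded. There are $M=2^J\ge4$ pixels. For a nonnegative vector $a$ we write $|a|$ for the sum of its entries, and we assume that an integer $T\ge2$ with $|\lambda|\le T$ is known. Operations on vectors are entrywise.

Up to a constant, the log-likelihood of a candidate mean vector $\nu$ is

$$\ell(\nu)=\sum_n(y_n\log\nu_n-\nu_n).$$

The Hellinger distance is $H(a,b)=\|\sqrt a-\sqrt b\|_2$, and our risk is $E\,H^2(P\hat\lambda,P\lambda)$. Since $P$ need not be injective, a bound valid for all operators must be stated at the detector in this way. We use the standard inequalities

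$$H(Pa,Pb)\le H(a,b),\qquad H^2(a,b)\le\|a-b\|_1\le\big(\sqrt{|a|}+\sqrt{|b|}\big)H(a,b). \tag{2}$$

### A. Complexity Penalties

Penalizing the number of cells in a recursive partition gives near-minimax Hellinger risk for direct data, and the optimum is found by pruning a tree [3, 4]. General model selection results for Poisson processes are given by Birgé [8]. The coding argument of Barron and Cover [9] behind [3, 4] does not depend on the operator, and Raginsky et al. [5] applied it to model (1). With indirect data, however, the likelihood no longer separates over the tree. Iterative solvers such as those in [1, 10] are then not guaranteed to reach the estimator that the theory describes.

### B. Convex Penalties

Total variation, wavelet $\ell_1$ norms and log-concave Gibbs priors lead to tractable problems; see [10]. Sharp bounds for lasso-type methods are proved in [6, 7] under restricted eigenvalue conditions. For direct data, some nonconvex penalties become convex after a change of variables [11], but a general $P$ destroys this convexity. Celentano and Montanari [12] established a barrier for convex penalties in Gaussian regression with random design. Their gap is a constant factor in a proportional limit. The gap found here is polynomial and comes from the dependence of the noise on the signal.

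### C. Wavelet and Greedy Methods

Wavelet inversion is nearly minimax for the Radon transform and for other operators with a regular degree of ill-posedness [13, 14]. Greedy methods need no such structure. Our algorithm borrows its outline from greedy least squares [15], greedy mixture estimation [16] and exponential feature induction [17]. The bounds in [15, 16] refer to a fixed dictionary, and those in [16] depend on density ratios and on a representation with positive weights. The new ingredients here are a signed dictionary that changes with the current fit, and Lemma 2, which controls it for all operators and contrasts.

## III. Multiscale Analysis of the Amplitude

As in [1], we place the pixels at the leaves of a complete binary tree of depth $J$. A node $v$ is identified with its set of pixels. The root is $o$, and the children of $v$ are $v'$ and $v''$. For a square or cubic image, the tree halves the coordinates in rotation.

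Poisson noise has roughly unit size on the scale of the amplitude $\sqrt\lambda$. We therefore put

$$h_v^2=\min_{c\in\mathbb R}\sum_{m\in v}\big(\sqrt{\lambda_m}-c\big)^2,\qquad I(\lambda)=\{v:h_v>1\},\qquad \mathcal V(\lambda)=\sum_{v\in I(\lambda)}h_v. \tag{3}$$

Thus $I(\lambda)$ contains the nodes at which the image is detectably nonconstant. We call $\mathcal V(\lambda)$ the *multiscale variation*. For a square image, let $\mathrm{TV}(\sqrt\lambda)$ be the sum of $|\sqrt{\lambda_m}-\sqrt{\lambda_{m'}}|$ over horizontally or vertically adjacent pixels.

**Lemma 1** *The multiscale variation is at most $J$ times the $\ell_1$ norm of the orthonormal Haar detail coefficients of $\sqrt\lambda$. It is also at most $(JT\,\#I(\lambda))^{1/2}$. For a square image it is at most $CJ\,\mathrm{TV}(\sqrt\lambda)$, with $C$ an absolute constant.*

## IV. A Greedy Multiscale Approach to Poisson Inverse Problems

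### A. Clipped Split Features

Let $\phi_v$ be the uniform probability vector on $v$, and let $q_v=P\phi_v$ be its detector response. Define

$$L=1+\log(4MT),\qquad \kappa(x)=\min(x,L),\qquad \mathcal G=\{1,4,9,\dots,(\lfloor\sqrt T\rfloor+1)^2\}.$$

Note that $L\ge4$, $J\le2L$ and $\max\mathcal G\le4T$.

Given a fit $\nu\ge q_o$ to the detector means, set

$$c_{v,t}=\kappa(tq_v/\nu),\qquad t\in\mathcal G.$$

Without clipping, $\sum_n y_nc_{v,t}(n)$ would be the number of photons that an E-step attributes to a uniform source of strength $t$ on $v$. The *features at $\nu$* are the vectors

$$u=c_{o,t}-1\qquad\text{and}\qquad u=c_{v',t'}+c_{v'',t''}-c_{v,t}, \tag{4}$$

where $v$ is any internal node and $t,t',t''\in\mathcal G$. The second type compares a uniform source on $v$ with one that has been split between the children. Every feature has entries of magnitude at most $2L$. Its score and norm are

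$$S(u)=\sum_n(y_n-\nu_n)u_n,\qquad \|u\|_\nu^2=\sum_n\nu_nu_n^2.$$

### B. The Algorithm

A *move* from $\nu$ has the form

$$\nu^+=\max(\nu e^{\eta u},\,q_o), \tag{5}$$

where $u$ is a feature at $\nu$ and $\eta=2^{-i}/(2L)$ for an integer $i$ with $1\le2^i\le4T$. Let $\Gamma(\nu)$ be the largest value of $\ell(\nu^+)-\ell(\nu)$ over all moves.

Start from $\nu_0=q_o$, and repeat the first two steps below at most $T$ times.

**Clipped E-Step:** Compute the features at $\nu_k$.

**Split Step:** If $\Gamma(\nu_k)<12L$, stop. Otherwise let $\nu_{k+1}$ be the result of a best move.

**Reconstruction:** Let $\hat\nu$ be the last iterate. Return any $\hat\lambda$ that minimizes $H^2(Px,\hat\nu)$ over $\{x\ge0:|x|\le T\}$ to within an additive error of one.

We count operations on real numbers, including exponentials, logarithms and square roots. One iteration takes $O(MNT^{3/2}L)$ operations. The reconstruction is a convex program, which the ellipsoid method solves to the required accuracy in polynomial time.

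The iterates need not have the form $Px$. They use the tree and the operator to denoise the data, and an image is formed only at the end.

## V. Risk of the Multiscale Estimator

Fix a comparison image $\lambda^*\ge0$ with $|\lambda^*|\le T$. Write $\mu^*=P\lambda^*$ and $\Psi=1+\mathcal V(\lambda^*)$. The central result is the following decomposition, which is deterministic.

**Lemma 2** *There is a vector $\tilde\mu$, depending only on $\lambda^*$ and $P$, such that*

$$q_o\le\tilde\mu\le4MTq_o,\qquad H^2(\mu^*,\tilde\mu)\le6\Psi, \tag{6}$$

*and with the following property. At every $\nu\ge q_o$ there are $K\le\Psi$ features $u_1,\dots,u_K$ that satisfy, for all data $y$,*

$$\sum_iS(u_i)\ge\ell(\tilde\mu)-\ell(\nu), \tag{7}$$

$$\sum_i\|u_i\|_\nu\le20\sqrt L\,\Psi+3L\sqrt\Psi\,H(\nu,\mu^*). \tag{8}$$

The features have large total score and small total norm, so one of them must give a good move.

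**Lemma 3** *Every iterate $\nu$ satisfies*

$$\ell(\tilde\mu)-\ell(\nu)\le\tfrac14H^2(\nu,\mu^*)+168L^2\Psi\max\{\Gamma(\nu),12L\}. \tag{9}$$

The available moves depend on the data only through the current iterate. Each iterate therefore has a short description, and the argument of [9] limits overfitting.

**Lemma 4** *There is a random variable $W\ge0$ with $EW\le5+L\,H^2(\mu,\tilde\mu)$ such that every iterate satisfies*

$$H^2(\nu_k,\mu)\le\ell(\tilde\mu)-\ell(\nu_k)+6Lk+W. \tag{10}$$

Together these lemmas give our main result.

**Theorem 1** *There is an absolute constant $C$ such that, for every nonnegative $P$ with unit column sums and every $\lambda\ge0$ with $|\lambda|\le T$,*

$$E\,H^2(P\hat\lambda,P\lambda)\le C\inf_{\lambda^*\ge0,\ |\lambda^*|\le T}\Big\{L\,H^2(P\lambda^*,P\lambda)+L^4\big(1+\mathcal V(\lambda^*)\big)\Big\}. \tag{11}$$

*In particular, for a square image,*

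$$E\,H^2(P\hat\lambda,P\lambda)\le CL^5\big(1+\mathrm{TV}(\sqrt\lambda)\big). \tag{12}$$

The right side of (12) involves neither the operator nor the number of detectors. The image may vanish on arbitrary sets and have arbitrary contrast, and the estimator is not told its variation.

## VI. Lower Bounds and the Cost of Convexity

In this section images are square. For $A\ge1$ and $V\ge8\sqrt A$, let

$$\mathcal F(V,A)=\{\lambda:\ 0\le\lambda_m\le A,\ \mathrm{TV}(\sqrt\lambda)\le V\}.$$

Call $P$ *$w$-sparse* if every row and column has at most $w$ nonzero entries. The identity, blurs of bounded support and sparse sensing matrices are examples. The *footprint* of a pixel is the support of its column. For a $w$-sparse operator, a greedy choice extracts from any set of pixels at least a fraction $w^{-2}$ with disjoint footprints.

A standard hypercube argument gives the following benchmark.

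**Lemma 5** *Suppose that $\|Px\|_1\ge\frac12\|x\|_1$ for all real vectors $x$ supported on some set of $s$ pixels. Then every estimator has worst-case risk at least $c\min(s,V)$ on $\mathcal F(V,A)$, where $c>0$ is absolute.*

For $w$-sparse $P$ we may take $s\ge M/w^2$. Hence, for fixed $w$ and $V\le M$, the bound (12) with $T=\lceil AM\rceil$ is minimax up to a power of $\log(AM)$.

A *convex likelihood method* is specified by a family of convex sets of images, totally ordered by inclusion and fixed before the data are seen. Its output maximizes $\ell(Px)$ over one member of the family, and the maximum is finite. The family may depend on $P$, $V$ and $A$. The member may be selected using the data and even the true image.

This definition covers every maximizer, with finite objective value, of

$$\ell(Px)-\tau R(x),\qquad x\ge0, \tag{13}$$

for a fixed convex $R$ and any choice of $\tau\ge0$. Indeed, a maximizer $\hat\lambda$ of (13) also maximizes the likelihood on $\{R\le R(\hat\lambda)\}$. MAP estimation under any log-concave prior density for $\lambda$ is a special case.

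**Theorem 2** *For each $w$ there are constants $c_w>0$ and $A_w$ with the following property. If $P$ is $w$-sparse, $\min(A,M)\ge A_w$ and $V\ge8\sqrt A$, then every convex likelihood method satisfies*

$$\sup_{\lambda\in\mathcal F(V,A)}E\,H^2(P\hat\lambda,P\lambda)\ge c_w\min(M,V\sqrt A). \tag{14}$$

*The supremum may be restricted to images with $|\lambda|\le\min(M,V\sqrt A)$.*

The mechanism is easiest to see when $P$ is the identity and $\tau$ is fixed. Let $\hat\lambda$ and $\hat\lambda'$ solve (13) for data $y$ and $y'$. Adding the two first-order conditions gives

$$\sum_my_m\frac{\hat\lambda'_m}{\hat\lambda_m}+\sum_my'_m\frac{\hat\lambda_m}{\hat\lambda'_m}\le|y|+|y'|,\qquad\text{hence}\qquad\hat\lambda_m\ge y_m\,\frac{\hat\lambda_m'}{|y|+|y'|}.$$

Suppose that the method can recover most of the flux of a very bright source at pixel $m$. Taking $y'$ from that source makes the last fraction close to one. The method therefore cannot smooth away an upward fluctuation at $m$ in a faint image. The proof adds a coupling that also handles variable $\tau$.

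## VII. Applications

### A. Piecewise Smooth Images

Let $f:[0,1]^d\to[0,1]$ with $d\ge2$, and let $\lambda_m$ be $T$ times the integral of $f$ over pixel $m$. Fix $0<s\le1$. Suppose that $\sqrt f$ oscillates by at most $C_02^{-js/d}$ on each box of depth $j$, except on at most $C_02^{j(1-1/d)}$ edge boxes.

A regular box has $h_v\le C_0\sqrt T\,2^{-j(1/2+s/d)}$. It can belong to $I(\lambda)$ only if $2^j=O(T^{d/(2s+d)})$. Since $s\le d/2$, the regular boxes at each such depth contribute $O(T^{d/(2s+d)})$ to $\mathcal V$.

An edge box has $h_v\le\sqrt T\,2^{-j/2}$, so it counts only if $2^j<T$. The edge boxes at each such depth contribute $O(T^{1-1/d})$. Theorem 1 now gives

$$\frac1T\,E\,H^2(P\hat\lambda,P\lambda)=O\Big(L^5\big(T^{-2s/(2s+d)}+T^{-1/d}\big)\Big)$$

uniformly over all operators. These are the rates known for directly observed piecewise smooth images [4].

### B. Bright Sources on a Faint Background

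Take $M\ge T$ and consider square images with $|\lambda|\le T$ and $\mathrm{TV}(\sqrt\lambda)\le3\sqrt T$. Let $P$ be $w$-sparse and $T$ large. Theorem 2, with $A=T/8$ and $V=8\sqrt A$, shows that every convex likelihood method has worst-case risk at least $c_wT$. The estimate zero has risk at most $T$. By (12), our estimator has risk $O(L^5\sqrt T)$.

For stable operators the comparison carries over to the image itself. Suppose that each photon reaches its own detector with probability $1-\epsilon>1/2$ and is otherwise scattered according to an arbitrary known law. Then $\|Px\|_1\ge(1-2\epsilon)\|x\|_1$, and (2) yields

$$\frac1T\,E\|\hat\lambda-\lambda\|_1=O\Big(\frac{L^{5/2}\,T^{-1/4}}{1-2\epsilon}\Big).$$

If this operator is also $w$-sparse, the worst-case value of the left side is at least $c_w$ for every convex likelihood method, again by (2).

## VIII. Conclusions and Extensions

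The conflict observed in [1] is not peculiar to the priors used there. For sparse operators, no convex penalty attains the minimax Hellinger rate on high-contrast images whose amplitude has bounded variation. That rate is nevertheless attained in polynomial time, up to logarithms, through every operator.

The results have several limits. Theorem 1 controls the error at the detector, and error in the image requires a stability property of $P$. Faster rates are possible for one-dimensional signals and for strongly smoothing operators on bright backgrounds. The algorithm was designed for its analysis and has not been tested numerically. The constant $c_w$ from our proof is extremely small. Theorem 2 also does not cover posterior means, other data-fit terms, or penalties whose shape depends on the data, such as the weights in [6].

Finally, an exhaustive search over partitions pays only a logarithmic factor for each node of $I(\lambda)$, whereas (11) pays an additional factor $h_v$. The two costs agree up to logarithms in the worst case over the classes of Section VII, but not for every image. We do not know whether the smaller one is attainable in polynomial time for all operators.

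## Appendix A: Risk Analysis

**Proof of Lemma 1:** Single pixels have $h_v=0$, and each of the other $J$ depths partitions the image. By Parseval's identity, $h_v$ is the $\ell_2$ norm of the Haar detail coefficients supported in $v$. Bounding it by their $\ell_1$ norm proves the first claim. The second follows from $\sum_vh_v^2\le JT$ and the Cauchy–Schwarz inequality.

For the third, regard $\sqrt\lambda$ as a function $g$ that is constant on unit squares. The planar Sobolev–Poincaré inequality [18] states that $\|g-\bar g\|_{L^2(Q)}\le C|Dg|(Q)$ on an open rectangle $Q$, where $\bar g$ is the mean and $C$ depends only on the aspect ratio. Our rectangles have aspect ratio at most two. Thus $h_v$ is at most a constant times the total variation inside $v$, and we sum over $v$. □

**Proof of Lemma 2:** Here $h_v$ and $I$ refer to $\lambda^*$. Let $\lambda^v$ be the restriction of $\lambda^*$ to $v$, and put $\mu^v=P\lambda^v$.

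Since $h_v$ does not increase from parent to child, $I$ contains the ancestors of its members. Let $\mathcal L$ be the set of maximal nodes outside $I$. These partition the image, and their number is $K=\#I+1\le\Psi$.

Set $t_v=(\lfloor\sqrt{|\lambda^v|}\rfloor+1)^2\in\mathcal G$. If $r$ and $\bar r$ are the root mean square and the mean of $\sqrt{\lambda^*}$ on $v$, then

$$H^2(\lambda^v,|\lambda^v|\phi_v)=2\,\#v\;r(r-\bar r)\le2\,\#v\,(r^2-\bar r^2)=2h_v^2.$$

By (2) and the triangle inequality,

$$H(\mu^v,t_vq_v)\le H(\lambda^v,t_v\phi_v)\le1+\sqrt2\,h_v. \tag{15}$$

Define $\tilde\lambda=\sum_{v\in\mathcal L}t_v\phi_v$ and $\tilde\mu=P\tilde\lambda$. Every entry of $\tilde\lambda$ lies in $[1/M,4T]$. Also $H^2(\lambda^*,\tilde\lambda)\le(1+\sqrt2)^2K$, because $h_v\le1$ on $\mathcal L$. This proves (6).

Write $c_v=c_{v,t_v}$. Our $K$ features are $c_o-1$ and $c_{v'}+c_{v''}-c_v$ for $v\in I$. Their sum telescopes to $\sigma-1$, where $\sigma=\sum_{v\in\mathcal L}c_v$.

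Put $\rho=\tilde\mu/\nu$. Since $\kappa$ is subadditive and $\kappa(x)\le x$,

$$\min(\rho,L)\le\sigma\le\rho.$$

By (6), $\log\rho\le L-1$. Together with $\log\rho\le\rho-1$, this gives $\sigma-1\ge\log\rho$. Therefore

$$S(\sigma-1)=\sum_ny_n(\sigma_n-1)-|\nu\sigma|+|\nu|\ge\sum_ny_n\log\rho_n-|\tilde\mu|+|\nu|,$$

which is (7).

For (8), the inequality $|\kappa(x)-\kappa(x')|\le2\sqrt L\,|\sqrt x-\sqrt{x'}|$ implies

$$\|\kappa(a/\nu)-\kappa(b/\nu)\|_\nu\le2\sqrt L\,H(a,b). \tag{16}$$

In every feature, replace each $c_v$ by $\kappa(\mu^v/\nu)$. A node of $I\cup\mathcal L$ occurs in at most two features. By (15) and (16), the sum of the norms changes by at most

$$4\sqrt L\sum_{v\in I\cup\mathcal L}(1+\sqrt2\,h_v)\le4\sqrt L\,\big(2K+\sqrt2\,(\mathcal V(\lambda^*)+K)\big)\le20\sqrt L\,\Psi.$$

It remains to bound the modified features. Abbreviate $H_*=H(\nu,\mu^*)$, and let $\Omega=\{n:\mu_n^*>L\nu_n\}$. As $L\ge4$, we have $\sum_{n\in\Omega}\mu_n^*\le4H_*^2$.

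Because $\mu^v=\mu^{v'}+\mu^{v''}$, the modified feature of $v$ vanishes wherever $\mu^v_n\le L\nu_n$. At any other detector it lies in $[0,L]$, and that detector belongs to $\Omega$. Its squared norm is thus at most

$$\sum_{n:\ \mu_n^v>L\nu_n}L^2\nu_n\le L\sum_{n\in\Omega}\mu_n^v.$$

Since $\sum_{v\in I}\mu^v\le J\mu^*$, these squared norms total at most $4LJH_*^2\le8L^2H_*^2$.

The modified root feature is $\kappa(\mu^*/\nu)-\kappa(\nu/\nu)$. By (16), its squared norm is at most $4LH_*^2\le L^2H_*^2$. By Cauchy–Schwarz, the $K$ modified norms sum to at most $3L\sqrt K\,H_*$. □

**Proof of Lemma 3:** We first bound the mass of an iterate. The positive part of any feature satisfies $|\nu u_+|\le8T$, and $e^x-1\le2x$ on $[0,1]$. Taking the maximum with $q_o$ adds mass at most one. A move therefore adds mass at most $8T/L+1\le2T+1$. It follows that $|\nu|\le4T^2$ throughout, and $\|u\|_\nu\le4LT$ for every feature.

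Taking the maximum with $q_o$ lowers $\ell$ by at most one. Since $e^x\le1+x+x^2$ for $|x|\le1$, every move satisfies

$$\ell(\nu^+)-\ell(\nu)\ge\eta S(u)-\eta^2\|u\|_\nu^2-1.$$

Let $\gamma=2\max\{\Gamma(\nu),12L\}$, so that $\gamma\ge\Gamma(\nu)+1$. For every permitted $\eta$,

$$S(u)\le\gamma/\eta+\eta\|u\|_\nu^2.$$

Put $\eta_*=\sqrt\gamma/\|u\|_\nu\ge1/(4LT)$. If $\eta_*\ge1/(2L)$, use $\eta=1/(2L)$. Otherwise some permitted $\eta$ lies in $(\eta_*/2,\eta_*]$. In both cases

$$S(u)\le3\sqrt\gamma\,\|u\|_\nu+2L\gamma.$$

Summing over the features of Lemma 2 gives

$$\ell(\tilde\mu)-\ell(\nu)\le60\sqrt{L\gamma}\,\Psi+9L\sqrt{\gamma\Psi}\,H_*+2L\gamma\Psi.$$

The middle term is at most $H_*^2/4+81L^2\gamma\Psi$. Since $\gamma\ge12L$ and $L\ge4$, the other two total at most $3L^2\gamma\Psi$. This proves (9). □

**Proof of Lemma 4:** From any state there are at most $M(4T)^{3/2}\cdot4T\le e^{3L}/2$ moves. Let $\mathcal S_k$ be the set of all vectors reachable from $q_o$ by $k$ moves. It is nonrandom and has at most $2^{-k}e^{3Lk}$ elements.

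For fixed $\nu$, the Poisson generating function gives

$$E\exp\tfrac12\big\{H^2(\nu,\mu)+\ell(\nu)-\ell(\mu)\big\}=1.$$

Define

$$Z=\sup_{k\ge0}\ \max_{\nu\in\mathcal S_k}\big[H^2(\nu,\mu)+\ell(\nu)-\ell(\mu)-6Lk\big]_+.$$

Markov's inequality and a union bound give $\Pr(Z>z)\le2e^{-z/2}$, so $EZ\le4$. Then (10) holds with $W=Z+\Delta_+$, where $\Delta=\ell(\mu)-\ell(\tilde\mu)$.

Since $Ee^{-\Delta}\le1$, we have $E\Delta_+\le E\Delta+1$. With $r=\mu/\tilde\mu$,

$$E\Delta=\sum_n\tilde\mu_n(r_n\log r_n-r_n+1).$$

We use the standard inequality $r\log r-r+1\le(2+\log_+r)(\sqrt r-1)^2$. To verify it, view the right side minus the left as a function of $\sqrt r$. It is convex on each side of $1$, and it vanishes there together with its derivative.

Finally, $\mu\le MTq_o\le MT\tilde\mu$ and $2+\log(MT)\le L$. Hence $E\Delta\le L\,H^2(\mu,\tilde\mu)$. □

**Proof of Theorem 1:** Put $\delta=H(\mu,\mu^*)$, $B=672L^2\Psi$ and $k_*=\lceil BL\rceil$. If $k_*\ge T$, the claim follows from $H^2(P\hat\lambda,\mu)\le2T\le2k_*$. Assume therefore that $k_*<T$.

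Let $D_k\ge0$ denote the right side of (10). Then $H^2(\nu_k,\mu^*)\le2D_k+2\delta^2$. Substituting this in (9) and rearranging gives, for $k\le k_*$,

$$D_k\le\tfrac B2\max\{\Gamma(\nu_k),12L\}+F,\qquad F=12Lk_*+2W+\delta^2. \tag{17}$$

Every accepted move satisfies

$$D_{k+1}=D_k-\Gamma(\nu_k)+6L\le D_k-\tfrac12\Gamma(\nu_k). \tag{18}$$

If the algorithm stops at some $k<k_*$, then (17) gives $D_k\le6LB+F$. Otherwise (17) and (18) give

$$D_{k+1}-F\le(1-1/B)(D_k-F)\qquad\text{for all }k<k_*.$$

In that case $D_{k_*}\le F+e^{-L}D_0$, and later moves only decrease $D_k$. In either case,

$$H^2(\hat\nu,\mu)\le6LB+F+e^{-L}D_0.$$

By (6), $D_0\le L|y|+1+W$, and $E|y|\le T\le e^L$. By (6) and Lemma 4, $EW\le5+L(2\delta^2+12\Psi)$. Consequently

$$E\,H^2(\hat\nu,\mu)=O(L\delta^2+L^4\Psi).$$

The true image is feasible in the reconstruction step. The triangle inequality thus yields $H^2(P\hat\lambda,\mu)\le4H^2(\hat\nu,\mu)+2$, which proves (11). Taking $\lambda^*=\lambda$ and applying Lemma 1 gives (12). □

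## Appendix B: Lower Bounds

**Proof of Lemma 5:** Keep $s'=\min(s,\lfloor V/4\rfloor)$ of the given pixels. Assign them independent intensities, uniform on $\{0,1\}$, and set all others to zero. These images lie in $\mathcal F(V,A)$.

Given an estimator $\hat\lambda$, let $\hat x$ minimize $H(Px,P\hat\lambda)$ over these images. The hypothesis, (2) and the triangle inequality give

$$\|\hat x-\lambda\|_1\le4\sqrt{s'}\,H(P\hat x,P\lambda)\le8\sqrt{s'}\,H(P\hat\lambda,P\lambda).$$

A unit source emits no photon with probability $1/e$. Even with the emission counts in hand, each pixel is therefore misclassified with probability at least $1/(2e)$. So $E\|\hat x-\lambda\|_1\ge s'/(2e)$, and the average risk is at least $s'/(256e^2)$. □

**Proof of Theorem 2:** Define the constants

$$b=4096w^2,\qquad\theta=\Pr\{\mathcal P(1/w)\ge b\},\qquad g=\lceil32/\theta\rceil,\qquad A_w=512gw^2,$$

and the parameters

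$$B=\min(M,V\sqrt A),\qquad a=\min(A,B/8),\qquad s=\lfloor B/(8a)\rfloor.$$

Since $V\sqrt A\ge8A$, we have $a\ge64gw^2$. Also $B/16\le sa\le B/8$.

*The images.* Let $\lambda^0$ equal one on a square patch of side $\lfloor\sqrt B/4\rfloor$ and zero elsewhere. The patch has between $B/64$ and $B/16$ pixels, and $\mathrm{TV}(\sqrt{\lambda^0})\le\sqrt B\le V/2$.

Raising $s$ pixels of the patch to intensity $a$ adds at most $4s\sqrt a$ to the variation. This is at most $B/(2\sqrt A)\le V/2$ when $a=A$. When $a<A$ we have $s=1$, and it is at most $4\sqrt A\le V/2$. All images so obtained lie in $\mathcal F(V,A)$ and have total intensity at most $B/4$.

Let $\mathcal R$ be the largest risk of the method on these images. We may assume $\mathcal R\le B/(1024w)$, since otherwise there is nothing to prove.

Choose at least $B/(64w^2)$ pixels of the patch with disjoint footprints. For each chosen $m$, fix a detector $n(m)$ with $p_{n(m),m}\ge1/w$. Then

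$$1/w\le(P\lambda^0)_{n(m)}\le w. \tag{19}$$

Form as many disjoint blocks of $gs$ chosen pixels as possible. Their number $Q$ satisfies

$$Q\ge\lfloor a/(8gw^2)\rfloor\ge8,\qquad Qs\ge B/(128gw^2). \tag{20}$$

Let $F_i$ be the union of the footprints in block $i$. The sets $F_i$ are disjoint.

*The coupling.* Draw Poisson data $\xi$ with mean $P\lambda^0$. Let $U_i$ consist of the $s$ pixels of block $i$ with the largest counts $\xi_{n(m)}$, with ties broken by index. Let $\lambda^i$ be $\lambda^0$ with these pixels raised to $a$. Define $y^i$ to equal $\xi$ outside $F_i$, and draw fresh Poisson counts with mean $P\lambda^i$ on $F_i$.

The image $\lambda^i$ depends only on the restriction of $\xi$ to $F_i$, and $P\lambda^i=P\lambda^0$ outside $F_i$. Conditionally on $\lambda^i$, the data $y^i$ therefore follow model (1). Let $\hat\lambda^i$ be the output of the method in this experiment, and put $\nu^i=P\hat\lambda^i$.

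Call $i$ *good* if

1. $\xi_{n(m)}\ge b$ for every $m\in U_i$;
2. $H^2(\nu^i,P\lambda^i)\le8\mathcal R$;
3. $|y^i|\le2B$.

By (19), the number of pixels in a block with $\xi_{n(m)}\ge b$ dominates a binomial variable of mean $gs\theta\ge32s$. Chebyshev's inequality shows that the first condition fails with probability at most $1/8$. Markov's inequality gives the same bound for each of the others.

The expected number of good indices is thus at least $5Q/8\ge Q/2+1$. Fix an outcome with at least this many. Every good index has $|\nu^i|\le2|\lambda^i|+16\mathcal R\le B$.

*The use of convexity.* Among the good indices, let $i$ be one whose selected convex set is largest. For every other good index $k$, that set contains the segment from $\hat\lambda^i$ to $\hat\lambda^k$. The log-likelihood of $y^i$ has a nonpositive derivative at $\hat\lambda^i$ along this segment. Hence

$$\sum_{n:\ y^i_n>0}y_n^i\,\frac{\nu_n^k}{\nu_n^i}\le|y^i|+|\nu^k|-|\nu^i|\le3B. \tag{21}$$

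For $m\in U_k$ we have $(P\lambda^k)_{n(m)}\ge a/w$. At least $s/2$ of these pixels satisfy $\nu^k_{n(m)}\ge a/(4w)$, since otherwise

$$H^2(\nu^k,P\lambda^k)>\frac{sa}{8w}\ge\frac B{128w}\ge8\mathcal R.$$

At the corresponding detectors, $y^i_{n(m)}=\xi_{n(m)}\ge b$. If $s/4$ or more of them had $\nu^i_{n(m)}\le4w$, the left side of (21) would be at least

$$\frac s4\cdot\frac{ba}{16w^2}\ge4B,$$

which is impossible. So at least $s/4$ of them have $\nu^i_{n(m)}>4w$. Their true means under $\lambda^i$ are at most $w$ by (19), and each therefore contributes at least one to $H^2(\nu^i,P\lambda^i)$.

Summing over the other good indices and using (20), we obtain

$$8\mathcal R\ge\frac Q2\cdot\frac s4\ge\frac B{1024gw^2}.$$

This proves (14) with $c_w=1/(8192gw^2)$. □
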